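\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tA}{\tilde{\mathcal{A}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\Areg}{\mathbb{A}^{\mathrm{reg}}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{The Optimal Active Sets of a Multi-Parametric Quadratic Program Are Highly Connected}
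\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal active sets of a multi-parametric quadratic program are known to form a connected graph, in which two sets are adjacent if they differ in one constraint. We show that this graph is as well connected as its degrees allow, up to a limit that is exponential in the number $p$ of independent parameters. If the parameter bounds are counted among the constraints, any two optimal active sets $\cA$ and $\tA$ are joined by $\min\{\deg\cA,\deg\tA,2^{p-1}\}$ sequences that share no intermediate set. The Hessian may be singular, the problem may be degenerate, and the term $2^{p-1}$ cannot be improved. For the more restrictive valid sequences of Arnstr\"om and Axehill, we show that connectedness survives the deletion of any number of active sets whose regions overlap little enough. Finally, we bound how much of the explicit solution a graph search can miss when some of its feasibility tests fail.
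\end{abstract}

\section{Introduction}
Explicit model predictive control (MPC) replaces online optimization with the precomputed solution of a multi-parametric quadratic program (mpQP)
\begin{equation}\label{eq:mpqp}
\begin{aligned}
&\underset{x}{\text{minimize}} && \tfrac12 x^THx+f(\theta)^Tx\\
&\text{subject to} && Ax\le b(\theta).
\end{aligned}
\end{equation}
Here $x\in\R^n$, there are $m$ constraints, the functions $f$ and $b$ are affine, and $\theta$ ranges over a polyhedron $\Theta_0\subseteq\R^p$. The solution is piecewise affine, and its pieces are described by the active sets that are optimal for some parameter \cite{bemporad}.

Geometrical methods find these sets by crossing facets in the parameter space \cite{bemporad,tondel}, whereas combinatorial methods search among the index sets themselves \cite{gupta,oberdieck,ahmadi,aa}. The method of Arnstr\"om and Axehill rests on the following result \cite[Thm.~1]{aa}. If $H\succ0$, any two optimal active sets that satisfy the linear independence constraint qualification (LICQ) are joined by a sequence of optimal active sets that changes one index at a time and never violates LICQ twice in a row. One such sequence is enough if every feasibility test gives the right answer. It leaves open whether a single wrong rejection can hide most of the solution.

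In this paper we replace the single sequence with a best possible number of disjoint ones. We prove the following.
\begin{itemize}
\item[(i)] If $\Theta_0=\R^p$, any two optimal active sets are joined by $\min\{\deg\cA,\deg\tA,2^{p-1}\}$ sequences without a common intermediate set (Theorem~\ref{th:main}). Every mpQP can be written with $\Theta_0=\R^p$, and the theorem also has a local form for arbitrary $\Theta_0$.
\item[(ii)] For every $\Theta_0$ and $H\succeq0$, the restricted sequences of \cite{aa} can be chosen to avoid any family of active sets whose regions overlap little enough (Theorem~\ref{th:valid}). The empty family gives \cite[Thm.~1]{aa}.
\item[(iii)] In the setting of (i), deleting $k=2^{o(p)}$ sets cuts off only $o(k)$ further sets. The number cut off is bounded independently of $n$ and $m$ if and only if $k<2^{p-1}$ (Theorem~\ref{th:loss} and Example~\ref{ex:cap}).
\end{itemize}

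Section~\ref{sec:prelim} sets up the graph and reviews what is known about it. Section~\ref{sec:main} contains the three theorems and their consequences for the method in \cite{aa}. Section~\ref{sec:examples} gives examples that show their limits. The longer proofs are in the Appendix.

\subsubsection*{Notation}
Index sets are subsets of $\mathbb{Z}_{1:m}=\{1,\dots,m\}$ and select rows when used as subscripts. We write $\bar{\cA}$ for the complement, $\sd$ for the symmetric difference, and $\cA\sd i$ for $\cA\sd\{i\}$. Faces of a polyhedron are nonempty and include the polyhedron itself. Logarithms have base two.

\section{Preliminaries}\label{sec:prelim}
We first describe the problem class and the structure of its KKT points. We then define the graph, state the question about it (Problem~\ref{prob}), and recall earlier results.

\subsection{The problem class}
Let $f_\theta$ and $b_\theta$ be the Jacobians of $f$ and $b$. The following is assumed throughout.

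\begin{assumption}\label{as}
The matrix $H$ is symmetric and positive semidefinite, \eqref{eq:mpqp} has a solution for some $\theta\in\Theta_0$, and
$\left[\begin{smallmatrix}H&f_\theta\\ A&-b_\theta\end{smallmatrix}\right]$
has full column rank.
\end{assumption}

\begin{remark}[The rank condition]\label{rem:rank}
If $H\succ0$, a shift of $x$ leaves the parameter only in the offset $b(\theta)+AH^{-1}f(\theta)$, and the rank condition says that this offset is injective. This can always be arranged, without changing the optimal active sets, by projecting out the directions along which the offset is constant.
\end{remark}

\subsection{Active sets and critical regions}
For data $y=(f,b)\in\R^{n+m}$, a \emph{KKT triple} $(x,\lambda,\mu)$ satisfies
\begin{equation}\label{eq:lin}
Hx+f+A^T\lambda=0,\quad Ax+\mu=b,\quad \lambda,\mu\ge0
\end{equation}
and $\lambda^T\mu=0$. An index $i$ is \emph{weakly active} if $\lambda_i=\mu_i=0$. Let $y(\theta)=(f(\theta),b(\theta))$, and let $P$ be the polyhedron of all $(\theta,x,\lambda,\mu)$ with $\theta\in\Theta_0$ that satisfy \eqref{eq:lin} for $y(\theta)$.

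\begin{definition}[Pieces and regions]
The \emph{piece} $P_\cA$ of an index set $\cA$ is the subset of $P$ on which $\mu_\cA=0$ and $\lambda_{\bar\cA}=0$. Its projection onto $\theta$ is the \emph{critical region} $\Theta_\cA$. The family of optimal active sets is $\bA\triangleq\{\cA:P_\cA\neq\emptyset\}$, and $\Theta^*\triangleq\bigcup_\cA\Theta_\cA$.
\end{definition}

\begin{definition}[Regular set]
An index set $\cA$ is \emph{regular} if
$\left[\begin{smallmatrix}H&A_\cA^T\\ A_\cA&0\end{smallmatrix}\right]$
is nonsingular. The regular members of $\bA$ form the family $\Areg$.
\end{definition}

For $H\succ0$, regularity is LICQ, and $\Areg$ is the family $\bA^{\text{LICQ}}$ of \cite{aa}.

Let $C_\cA$ be the cone of data $y$ for which \eqref{eq:lin} has a solution with $\mu_\cA=0$ and $\lambda_{\bar\cA}=0$. It is the image of $\R^n\times\R^m_{\ge0}$ under a linear map $(x,\lambda_\cA,\mu_{\bar\cA})\mapsto y$, which is invertible exactly when $\cA$ is regular. We need three standard facts.

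\begin{lemma}[KKT structure]\label{lem:kkt}
\leavevmode
\begin{itemize}
\item[(i)] $P$ contains no line.
\item[(ii)] Two KKT triples $(x,\lambda,\mu)$ and $(x',\lambda',\mu')$ for the same data satisfy $\lambda^T\mu'=\mu^T\lambda'=0$. Hence the KKT triples for given data form a convex set.
\item[(iii)] $K\triangleq\bigcup_\cA C_\cA$ is a convex polyhedral cone, and it is covered by the cones of the regular sets. Hence $\Theta^*$ is a polyhedron.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Along a line in $P$ the nonnegative vectors $\lambda$ and $\mu$ are constant. By Assumption~\ref{as}, so are $x$ and $\theta$.

(ii) By \eqref{eq:lin}, $0\le(x-x')^TH(x-x')=-\lambda^T\mu'-\mu^T\lambda'$.

(iii) If \eqref{eq:lin} is solvable, the QP is feasible and, by weak duality, bounded below. It then has a minimizer \cite{fw}, and so a KKT triple. Thus $K$ is the polyhedral cone of data for which \eqref{eq:lin} is solvable. It is full-dimensional because $[H\ A^T]$ has rank $n$. The cones of nonregular sets are lower-dimensional, so the remaining closed cones cover $K$.
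\end{proof}

The next definition follows \cite{aa}, with regularity in place of LICQ.

\begin{definition}[Adjacency and sequences]
Two index sets are \emph{adjacent} if they differ in exactly one index. For a family $\bV$ of index sets, $G(\bV)$ is the resulting graph on $\bV$. A \emph{sequence} is a path in $G(\bA)$. It is \emph{valid} if at least one of any two consecutive members is regular. Distinct sequences with the same ends are \emph{independent} if they share no other member.
\end{definition}

\begin{tcolorbox}
\begin{problem}\label{prob}
How many independent sequences join two optimal active sets, and which families of active sets can be avoided?
\end{problem}
\end{tcolorbox}

\subsection{Existing connectivity results}
Columbano, Fukuda and Jones \cite{cfj} proved that the graph of critical regions is connected for parametric linear complementarity problems with sufficient matrices, in general position or after a lexicographic perturbation. Graphs of active sets of an mpQP are explored in \cite{oberdieck,ahmadi,aa}. These works establish or use the existence of one path.

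Higher connectivity is classical in polyhedral geometry. The graph of a $d$-polytope is $d$-connected \cite{balinski}, as is the graph of a strongly connected $d$-dimensional polytopal complex \cite{sallee}. There are similar results for the adjacency of cells in polyhedral complexes \cite{my,lee}. These bounds equal the dimension. Moreover, the critical regions of a degenerate mpQP need not form a complex \cite{spjotvold}.

\section{Higher connectivity of the active-set graph}\label{sec:main}
We first show that the optimal active sets are covered by overlapping cubes, and use this to count independent sequences. We then treat valid sequences and failed feasibility tests. A comparison with related arguments ends the section.

\subsection{Blocks and cubes}
Some condition on the boundary of $\Theta_0$ is needed. If $\Theta_0$ is a box, the regions may be parallel slabs and the graph a path. The relevant quantity is the smallest dimension of a face of $\Theta_0$ that a region meets.

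\begin{definition}[Block]\label{def:block}
Let $r\ge1$. Let $Z$ be a nonempty connected union of pieces whose regions meet no face of $\Theta_0$ of dimension less than $r$. Then $\{\cA:P_\cA\cap Z\ne\emptyset\}$ is an \emph{$r$-block}.
\end{definition}

\begin{lemma}[The whole solution]\label{lem:whole}
If $\Theta_0=\R^p$ with $p\ge1$, then $\bA$ is a $p$-block.
\end{lemma}
\begin{proof}
Suppose that the union of all pieces splits into two disjoint nonempty unions of pieces. Their projections are closed and cover the convex set $\Theta^*$, so they share a parameter. The KKT triples for this parameter then form a disconnected set, contrary to Lemma~\ref{lem:kkt}(ii).
\end{proof}

\begin{remark}[Bounded parameter sets]
Blocks arise in two ways when $\Theta_0\ne\R^p$. First, any connected union of pieces over the interior of $\Theta_0$ defines a $p$-block. Second, the inequalities of $\Theta_0$ can be appended to \eqref{eq:mpqp} as constraints with $A_i=0$. This leaves $\Areg$ and its regions unchanged and adds only nonregular sets to $\bA$. Lemma~\ref{lem:whole} then applies.
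\end{remark}

A \emph{$q$-cube} is a family $\{\cJ\cup\mathcal S:\mathcal S\subseteq\cT\}$, where $\cJ$ and $\cT$ are disjoint and $|\cT|=q$. The indices in $\cT$ are \emph{free} and the others are \emph{fixed}. Fixing one free index, as present or absent, gives a \emph{half} of the cube.

\begin{definition}[Cubical family]
A family $\bV$ is \emph{$r$-cubical} if it is the union of a nonempty collection $\cQ$ of $r$-cubes, any two of which are linked by a chain in $\cQ$ whose consecutive cubes share a half. Given $\cQ$, a subfamily of $\bV$ is \emph{transversal} if it meets every half of every cube in $\cQ$.
\end{definition}

For $1\le r\le q$, the $r$-cubes inside a $q$-cube are linked in this way. Indeed, fixing one index and freeing another gives a cube that shares a half with the old one, and two such moves can reverse a fixed index.

\begin{lemma}[Block $\to$ cubical]\label{lem:cubical}
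Every $r$-block is $r$-cubical.
\end{lemma}
\begin{proof}
Let $Z$ be as in Definition~\ref{def:block}. For $z\in Z$, the sets whose pieces contain $z$ form a cube $Q(z)$, whose free indices are the weakly active ones. Let $q$ be their number. The affine hull of the smallest face of $P$ containing $z$ is described by $n+m$ equations in at least $r+n+(m-q)$ variables. These variables are coordinates on a face of $\Theta_0$, the vector $x$, and the positive entries of $(\lambda,\mu)$. So the face has dimension at least $r-q$. Thus $q\ge r$ at a vertex and $q\ge r-1$ in the relative interior of an edge. The cube of an edge is contained in the cubes of its end points.

Nonempty pieces are faces of $P$, which contains no line. Hence the vertices of each piece are connected by its bounded edges, and intersecting pieces share a vertex. It follows that the vertices in $Z$ are connected by edges in $Z$, and that the block is the union of their cubes. Let $\cQ$ consist of all $r$-cubes inside these vertex cubes. Those at one vertex are linked. For an edge, an $(r-1)$-cube inside its cube extends to an $r$-cube at each end point, which links the two vertices.
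\end{proof}

\subsection{Independent sequences}
The next lemma is the central step. It concerns only families of index sets.

\begin{lemma}[Transversal component]\label{lem:trans}
Let $\bV$ be $r$-cubical, and let $\bF\subseteq\bV$ with $|\bF|<2^{r-1}$. Then some connected component of $G(\bV\setminus\bF)$ is transversal.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:trans}.
\end{proof}

A set can be cut off from a transversal family only by deleting as many sets as it has neighbors.

\begin{lemma}[Cost of blocking a set]\label{lem:degree}
Let $\bV$ be $r$-cubical, let $\bF\subseteq\bV$ and $\cB\in\bV\setminus\bF$, and let $\bD\subseteq\bV\setminus\bF$ be transversal. Let $G'$ be $G(\bV)$, possibly with an edge at $\cB$ removed. If $G'-\bF$ has no path from $\cB$ to $\bD$, then $\cB$ has at most $|\bF|$ neighbors in $G'$.
\end{lemma}
\begin{proof}
We claim that every neighbor $\cB\sd i$ in $G'$ satisfies
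\begin{equation}\label{eq:weight}
\sum_{\cF\in\bF:\ i\in\cF\sd\cB}\frac1{|\cF\sd\cB|}\ge1 .
\end{equation}
Each $\cF$ occurs for at most $|\cF\sd\cB|$ indices $i$, so summing \eqref{eq:weight} over the neighbors proves the lemma.

The claim is clear if $\cB\sd i\in\bF$. Otherwise, take a cube of $\cQ$ that contains $\cB\sd i$, and a half of it that contains $\cB\sd i$ and in which $i$ is fixed. All members of this half differ from $\cB$ in the index $i$, so all its edges belong to $G'$. It contains a member of $\bD$, which differs from $\cB\sd i$ in $h$ indices. Since $\cB$ cannot reach $\bD$, we have $h\ge2$.

Changing these indices in the $h$ cyclic shifts of one order gives $h$ paths in the half without a common intermediate set. Each has an intermediate set $\cF\in\bF$, and this set satisfies $i\in\cF\sd\cB$ and $|\cF\sd\cB|\le h$. This gives \eqref{eq:weight}.
\end{proof}

Together, the lemmas give our main result.

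\begin{tcolorbox}
\begin{theorem}[Independent sequences]\label{th:main}
Any two distinct members $\cA,\tA$ of an $r$-block $\bV$ are joined by at least
\[
\min\{\deg\cA,\ \deg\tA,\ 2^{r-1}\}
\]
independent sequences in $\bV$, where degrees are taken in $G(\bV)$. If $\Theta_0=\R^p$, this holds with $\bV=\bA$ and $r=p$.
\end{theorem}
\end{tcolorbox}
\begin{proof}
Let $\kappa$ be the minimum. Put $\delta=1$ if $\cA$ and $\tA$ are adjacent and $\delta=0$ otherwise, and let $G'$ be $G(\bV)$ without the edge between them. Suppose that there are fewer than $\kappa$ independent sequences. By Menger's theorem, some $\bF\subseteq\bV\setminus\{\cA,\tA\}$ with $|\bF|+\delta<\kappa$ separates the two sets in $G'$.

By Lemma~\ref{lem:cubical}, we can apply Lemma~\ref{lem:trans} to $\bF$ if $\delta=0$ and to $\bF\cup\{\cA\}$ if $\delta=1$. The resulting transversal family is connected in $G'-\bF$, so some $\cB\in\{\cA,\tA\}$ cannot reach it. Lemma~\ref{lem:degree} gives $\deg\cB-\delta\le|\bF|$, a contradiction. The last statement is Lemma~\ref{lem:whole}.
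\end{proof}

\begin{remark}[Sharpness]
All degrees lie between $r$ and $m$, so there are always at least $r$ independent sequences. There are never more than $\min\{\deg\cA,\deg\tA\}$. Hence Theorem~\ref{th:main} gives the exact number for every pair whenever $m\le2^{r-1}$, for instance when $r=10$ and $m\le512$. Example~\ref{ex:cap} shows that $2^{r-1}$ cannot be increased.
\end{remark}

\subsection{Valid sequences}
If $\bA=\Areg$, every sequence is valid. This is the case when $H\succ0$ and the constraints consist of constant bounds $\underline x_i\le x_i\le\overline x_i$ with $\underline x_i<\overline x_i$, together with soft constraints whose slack variables appear in no other constraint. In general, Theorem~\ref{th:main} fails for valid sequences (Example~\ref{ex:valid}). What holds instead is a condition on overlaps, which places no limit on the number of deleted sets.

\begin{tcolorbox}
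\begin{theorem}[Avoiding a family]\label{th:valid}
Let $\bF\subseteq\bA$ be a family whose regions contain no line. Suppose that, for every face $\Phi$ of $\Theta^*$, each point of $\Phi$ lies in $\Theta_\cF$ for fewer than $\max\{1,\dim\Phi\}$ sets $\cF\in\bF$. Then any two members of $\Areg\setminus\bF$ are joined by a valid sequence that avoids $\bF$.
\end{theorem}
\end{tcolorbox}
\begin{proof}
See Appendix~\ref{app:valid}.
\end{proof}

The region of a regular set is affinely isomorphic to its piece, so it contains no line. In particular, if $\Theta^*=\R^p$, any $p-1$ regular sets can be avoided, however degenerate the problem is.

\begin{remark}[Theorem~\ref{th:valid} and \cite{aa}]
By Remark~\ref{rem:rank}, the case $\bF=\emptyset$ and $H\succ0$ is \cite[Thm.~1]{aa}. We do not rely on the proof given there, because its Lemma~4 overlooks the signs of the multipliers. For instance, take $H=I$, $f=-(1,1)^T$, $b=0$, and let $A$ have the rows $(1,0)$, $(0,1)$, $(-1,0)$ and $(2,1)$. Both $\{1,2\}$ and $\{3,4\}$ are optimal. Yet $3$ cannot be exchanged into $\{1,2\}$, since $\{1,3\}$ violates LICQ and $\{2,3\}$ gives $\lambda_3=-1$. The theorem in \cite{aa} is nevertheless correct.
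\end{remark}

\subsection{Exploration with failed feasibility tests}
A graph search that wrongly rejects an active set has in effect deleted it. The next result bounds the damage.

\begin{theorem}[Number of lost sets]\label{th:loss}
Let $\bV$ be an $r$-block, and let $\bF\subseteq\bV$ have $k$ members, where $1\le k<2^{r-1}$. Then $G(\bV\setminus\bF)$ has a component $\bD$ that contains every $\cA\in\bV\setminus\bF$ whose degree in $G(\bV)$ exceeds $k$, and that satisfies
\begin{equation}\label{eq:loss}
|\bV\setminus\bD|\le
\begin{cases}
\dfrac{k}{1-\log(rk)/r}&\text{if } rk<2^{r-1},\\[8pt]
k+2^rk^{r+1}&\text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:loss}.
\end{proof}

The count in \eqref{eq:loss} includes the $k$ deleted sets. The second bound is crude, but it does not depend on $n$ or $m$. By Example~\ref{ex:cap}, no such bound exists for $k\ge2^{r-1}$.

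Algorithm~1 in \cite{aa} generates all neighbors of each accepted regular set, and all smaller neighbors of each nonregular set that it meets. It therefore follows every valid sequence from its starting set $\cA_0$ that contains no rejected set. Theorems~\ref{th:valid} and~\ref{th:loss} now give the following.

\begin{corollary}[Robustness of the search]
Let $H\succ0$. Suppose that Algorithm~1 in \cite{aa} wrongly finds the regions of the sets in $\bF\subseteq\Areg\setminus\{\cA_0\}$ to be empty, and makes no other error.
\begin{itemize}
\item[(i)] If $\bF$ satisfies the overlap condition of Theorem~\ref{th:valid}, the output is $\Areg\setminus\bF$.
\item[(ii)] If $\Theta_0=\R^p$, $\bA=\Areg$ and $1\le|\bF|<\min\{\deg\cA_0,2^{p-1}\}$, the number of missing sets obeys \eqref{eq:loss} with $r=p$ and $k=|\bF|$.
\end{itemize}
\end{corollary}

\subsection{Comparison with similar results}
The closest result to Theorem~\ref{th:main} that we know is due to Bui, Pineda-Villavicencio and Ugon \cite{bpu}. For $d\ge3$, the graph of a cubical $d$-polytope with minimum degree $\delta$ is $\min\{\delta,2d-2\}$-connected. They ask how far the second term can be raised, and suspect that it is linear in $d$. Our bound has the same form with an exponential second term. It does not settle their question, since we use that all cubes lie in one hypercube.

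The proof of Lemma~\ref{lem:trans} uses a weighted form of Huang's signed adjacency matrix \cite{huang}, read as a Clifford multiplication \cite{mathews}. The propagation of zeros and the splitting of null vectors over components come from positive semidefinite zero forcing \cite{barioli}, where the value $2^{r-1}$ for a single cube is known \cite{peters}. What we add is one space of dimension at least $2^{r-1}$ that serves all $r$-cubes at once. Working over a field of rational functions allows positivity to be checked at a different point for each cube.

In the proof of Theorem~\ref{th:valid}, the fact that neighboring cones differ in at most two indices is from \cite[Lemma~3.8]{cfj}, and the Mayer--Vietoris induction is the one familiar from topological Helly theorems. Theorem~\ref{th:loss} uses the standard compression of set families.

\section{Examples}\label{sec:examples}
In all three examples $p\ge2$, $\Theta_0=\R^p$, $H=I$, and Assumption~\ref{as} holds.

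\begin{example}[The term $2^{p-1}$ is optimal]\label{ex:cap}
Let $N\ge1$, and let $x=(u,v,w)\in\R^2\times\R^2\times\R^{p-2}$. Minimize $\frac12\|x\|^2-\theta_1u_1-\theta_2u_2$ subject to
\begin{gather*}
2ju_1-u_2\le j^2\quad(j=-N,\dots,N),\\
v_1\le u_1-\tfrac14,\qquad v_2\le u_1+\tfrac14,\qquad w\le\theta_{3:p}.
\end{gather*}
Label the constraints in the first line by $j$, and those on $v_1$ and $v_2$ by $\mathsf a$ and $\mathsf b$. At most two constraints of the first line are tight at once, and each other constraint has a variable of its own. Hence $\bA=\Areg$.

Stationarity gives $v=-(\lambda_{\mathsf a},\lambda_{\mathsf b})$. An optimal set that contains $\mathsf b$ has $u_1\le-\frac14$, so it contains $\mathsf a$. An optimal set that contains $\mathsf a$ but not $\mathsf b$ has $|u_1|\le\frac14$, so it contains no $j\neq0$. There are at most $2\cdot2^{p-2}$ sets of this last kind, and every sequence from $\emptyset$ to $\{\mathsf a,\mathsf b\}$ passes through one.

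On the other hand, $\emptyset$, $\{j\}$, $\{\mathsf a,\mathsf b\}$ and $\{\mathsf a,\mathsf b,-j\}$ are optimal for $1\le j\le N$. To see this, take $u=(\pm j,j^2)$ and choose $\theta_1,\theta_2$ to satisfy stationarity. Thus $2^{p-1}$ deletions separate two sets of degree at least $N$, and leave more than $N$ sets on each side.
\end{example}

\begin{example}[An overlap of $p$ is too much]
Minimize $\frac12\|x\|^2$ subject to $x\le\theta$. Every subset of $\mathbb Z_{1:p}$ is optimal and regular, and the $p$ singletons separate $\emptyset$ from the other sets. So ``fewer than'' cannot be replaced by ``at most'' in Theorem~\ref{th:valid}.
\end{example}

\begin{example}[Valid sequences can be scarce]\label{ex:valid}
Let $n=1$, and minimize $\frac12x^2$ subject to $x\le\|c_i\|^2-2c_i^T\theta-1$, where the sites $c_i\in\R^p$ are distinct and $c_1=0$. The members of $\Areg$ are the singletons, and their regions are the Voronoi cells of the sites. A valid sequence alternates between singletons and pairs of sites whose cells touch.

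Take as sites the vertices of a simplex, a cluster of $N$ points in its interior, and a distant cluster of $N$ points. Let each cluster consist of a center and points on a small circle around it, so that the center has degree at least $N-1$. The inner cells are bounded, and they touch no cell of the other cluster if it is far enough away. Every valid sequence between the centers then passes through one of $p+1$ singletons, whatever $N$ is.
\end{example}

\section{Conclusion}
We have shown that, for a convex mpQP with $\Theta_0=\R^p$, the number of independent sequences between two optimal active sets is limited only by their degrees until it reaches $2^{p-1}$, and that this limit is sharp. The same number is the threshold at which failed feasibility tests can hide an unbounded part of the solution. Valid sequences are less robust in degenerate problems, but they still avoid any family of sets with small overlap.

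It remains open how many sets can be lost when the number of deletions lies between $2^{p-1}/p$ and $2^{p-1}$.

\begin{thebibliography}{99}
\bibitem{bemporad} A.~Bemporad, M.~Morari, V.~Dua, and E.~N. Pistikopoulos, ``The explicit linear quadratic regulator for constrained systems,'' \emph{Automatica}, vol.~38, pp.~3--20, 2002.
\bibitem{tondel} P.~T{\o}ndel, T.~A. Johansen, and A.~Bemporad, ``An algorithm for multi-parametric quadratic programming and explicit MPC solutions,'' \emph{Automatica}, vol.~39, pp.~489--497, 2003.
\bibitem{gupta} A.~Gupta, S.~Bhartiya, and P.~Nataraj, ``A novel approach to multiparametric quadratic programming,'' \emph{Automatica}, vol.~47, pp.~2112--2117, 2011.
\bibitem{oberdieck} R.~Oberdieck, N.~A. Diangelakis, and E.~N. Pistikopoulos, ``Explicit model predictive control: A connected-graph approach,'' \emph{Automatica}, vol.~76, pp.~103--112, 2017.
\bibitem{ahmadi} P.~Ahmadi-Moshkenani, T.~A. Johansen, and S.~Olaru, ``Combinatorial approach toward multiparametric quadratic programming based on characterizing adjacent critical regions,'' \emph{IEEE Trans. Autom. Control}, vol.~63, pp.~3221--3231, 2018.
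\bibitem{aa} D.~Arnstr\"om and D.~Axehill, ``A high-performant multi-parametric quadratic programming solver,'' arXiv:2404.05511, 2024.
\bibitem{fw} M.~Frank and P.~Wolfe, ``An algorithm for quadratic programming,'' \emph{Naval Res. Logist. Quart.}, vol.~3, pp.~95--110, 1956.
\bibitem{cfj} S.~Columbano, K.~Fukuda, and C.~N. Jones, ``An output-sensitive algorithm for multi-parametric LCPs with sufficient matrices,'' arXiv:0807.2318, 2008.
\bibitem{balinski} M.~L. Balinski, ``On the graph structure of convex polyhedra in $n$-space,'' \emph{Pacific J. Math.}, vol.~11, pp.~431--434, 1961.
\bibitem{sallee} G.~T. Sallee, ``Incidence graphs of convex polytopes,'' \emph{J. Combin. Theory}, vol.~2, pp.~466--506, 1967.
\bibitem{my} D.~Maclagan and J.~Yu, ``Higher connectivity of tropicalizations,'' arXiv:1908.05988, 2019.
\bibitem{lee} K.~Lee, ``Uniquely balanced polyhedral complexes are highly connected,'' arXiv:2611.19866, 2026.
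\bibitem{spjotvold} J.~Spj{\o}tvold, E.~C. Kerrigan, C.~N. Jones, P.~T{\o}ndel, and T.~A. Johansen, ``On the facet-to-facet property of solutions to convex parametric quadratic programs,'' \emph{Automatica}, vol.~42, pp.~2209--2214, 2006.
\bibitem{bpu} H.~T. Bui, G.~Pineda-Villavicencio, and J.~Ugon, ``Connectivity of cubical polytopes,'' arXiv:1801.06747, 2018.
\bibitem{huang} H.~Huang, ``Induced subgraphs of hypercubes and a proof of the sensitivity conjecture,'' \emph{Ann. of Math.}, vol.~190, pp.~949--955, 2019.
\bibitem{mathews} D.~V. Mathews, ``The sensitivity conjecture, induced subgraphs of cubes, and Clifford algebras,'' arXiv:1907.12357, 2019.
\bibitem{barioli} F.~Barioli \emph{et al.}, ``Zero forcing parameters and minimum rank problems,'' arXiv:1003.2028, 2010.
\bibitem{peters} T.~Peters, ``Positive semidefinite maximum nullity and zero forcing number,'' \emph{Electron. J. Linear Algebra}, vol.~23, 2012.
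\bibitem{iversen} B.~Iversen, \emph{Cohomology of Sheaves}. Springer, 1986.
\bibitem{hart} S.~Hart, ``A note on the edges of the $n$-cube,'' \emph{Discrete Math.}, vol.~14, pp.~157--163, 1976.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:trans}}\label{app:trans}
We construct a nonzero function on the index sets that vanishes on $\bF$ and solves a linear system on each $r$-cube. Its restriction to a component solves the same systems on the cubes of $\cQ$, and a solution that vanishes on one half must vanish throughout.

\emph{Step 1: anticommuting operators.}
Let $\mathbb K$ be a field containing $\R$, and consider the $\mathbb K$-valued functions $\psi$ on all $2^m$ index sets. Let $w=(\alpha,\beta,\gamma)\in\mathbb K^m\times\mathbb K^m\times\mathbb K$. With $\sigma_i(\cA)=(-1)^{|\{j\in\cA:\,j<i\}|}$, define
\begin{align*}
(\chi\psi)(\cA)&=(-1)^{|\cA|}\psi(\cA),\\
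(D_i\psi)(\cA)&=
\begin{cases}
\phantom{-}\sigma_i(\cA)\,\alpha_i\,\psi(\cA\sd i)&\text{if }i\notin\cA,\\
-\sigma_i(\cA)\,\beta_i\,\psi(\cA\sd i)&\text{if }i\in\cA.
\end{cases}
\end{align*}
Then $\chi^2=I$, $D_i^2=-\alpha_i\beta_iI$ and $\chi D_i=-D_i\chi$. For $i<j$, changing $i$ reverses $\sigma_j$, while changing $j$ preserves $\sigma_i$. Thus $D_iD_j=-D_jD_i$. The operator $\Gamma_w=\gamma\chi+\sum_iD_i$ is linear in $w$ and satisfies
\begin{equation}\label{eq:square}
\Gamma_w^2=(\gamma^2-\alpha^T\beta)I .
\end{equation}

\emph{Step 2: a large common kernel.}
Let $S$ be a skew-symmetric $m\times m$ matrix, $v$ an $m$-vector and $R$ an $(r-1)\times m$ matrix. Take their free entries to be independent indeterminates $\xi$, and let $\mathbb K=\R(\xi)$. Put $E=S+vv^T$ and
\[
L=\{(\alpha,E\alpha,v^T\alpha):\alpha\in\mathbb K^m,\ R\alpha=0\}.
\]
This subspace has dimension $m-r+1$, and $\gamma^2=\alpha^T\beta$ on it. By \eqref{eq:square}, the operators $\Gamma_w$ with $w\in L$ square to zero, and hence they anticommute.

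Impose the equations $\Gamma_w\psi=0$ one at a time for a basis of $L$. Each operator preserves the common kernel of the earlier ones and squares to zero on it, so its own kernel there has at least half the dimension. The common kernel of all $\Gamma_w$ with $w\in L$ therefore has dimension at least $2^m/2^{m-r+1}=2^{r-1}$. Since $|\bF|<2^{r-1}$, it contains a function $\psi\neq0$ that vanishes on $\bF$. After clearing denominators, the values of $\psi$ are polynomials in $\xi$.

\emph{Step 3: one system for each cube.}
Let $Q=\{\cJ\cup\mathcal S:\mathcal S\subseteq\cT\}$ be any $r$-cube. Consider the $m-1$ linear equations
\begin{equation}\label{eq:adapt}
R\alpha=0,\qquad (E\alpha)_\cJ=0,\qquad \alpha_i=0\ \ (i\notin\cJ\cup\cT).
\end{equation}
Let $\alpha$ be the vector of signed maximal minors of their coefficient matrix. It is polynomial in $\xi$ and solves \eqref{eq:adapt}. Let $w=(\alpha,\beta,\gamma)$ be the corresponding element of $L$. By \eqref{eq:adapt}, the operators $D_i$ with $i\notin\cT$ contribute nothing at members of $Q$. So the rows of $\Gamma_w$ indexed by $Q$ define an operator $\Gamma^Q=\gamma\chi+\sum_{i\in\cT}D_i$ on the functions on $Q$. We have $\Gamma^Q(\psi|_Q)=0$ and $\gamma^2=\sum_{i\in\cT}\alpha_i\beta_i$.

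We claim that there is a nonempty open set $\Omega_Q$ of real values of $\xi$ on which
\begin{equation}\label{eq:pos}
\alpha_i\beta_i>0\quad\text{for all }i\in\cT .
\end{equation}
By continuity, one real point suffices. Choose an order $\prec$ of the indices in which $\cJ$ comes first. Let $v$ be the all-ones vector, and let $S_{ij}=1$ for $j\prec i$. In this order $E$ is lower triangular, with ones on the diagonal and twos below it. Choose $R$ so that $R\alpha=0$ says that the entries of $\alpha_\cT$ are equal.

At this point, $(E\alpha)_\cJ=0$ is equivalent to $\alpha_\cJ=0$. So \eqref{eq:adapt} has rank $m-1$, and the vector of minors is $t\neq0$ times the indicator vector of $\cT$. Hence $\alpha_i\beta_i\ge t^2$ for $i\in\cT$, which proves the claim.

\emph{Step 4: two properties of the solutions.}
Let $\phi$ be a function on $Q$ with polynomial values and $\Gamma^Q\phi=0$.

\emph{(a) If $\phi$ vanishes on a half of $Q$, then $\phi=0$.} The equation at a member of that half has one remaining term, which involves its neighbor in the opposite half. The coefficient is $\pm\alpha_i$ or $\pm\beta_i$ for some $i\in\cT$, and this is nonzero in $\mathbb K$ by \eqref{eq:pos}.

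\emph{(b) If $\phi=\phi'+\phi''$, where the two supports are disjoint and no edge joins them, then $\Gamma^Q\phi'=0$.} Evaluate everything at a point of $\Omega_Q$, where $\gamma\ne0$. Write $\gamma^{-1}\chi\Gamma^Q=I+M$ with $M=\gamma^{-1}\chi\sum_{i\in\cT}D_i$. By Step~1, $M^2=I$.

Equip $\R^Q$ with the inner product that has the positive weights $\omega(\cA)=\prod_{i\in\cA\cap\cT}\alpha_i/\beta_i$. The nonzero entries of $M$ belong to adjacent pairs $\cA$ and $\cA'=\cA\cup\{i\}$. With $c=(-1)^{|\cA|}\sigma_i(\cA)/\gamma$, they are
\[
M_{\cA\cA'}=c\,\alpha_i,\qquad M_{\cA'\cA}=c\,\beta_i .
\]
Thus $\omega(\cA)M_{\cA\cA'}=\omega(\cA')M_{\cA'\cA}$. So $M$ is a self-adjoint involution, and $I+M$ is positive semidefinite. The condition on the supports gives $\langle\phi',(I+M)\phi''\rangle=0$, and therefore
\[
\langle\phi',(I+M)\phi'\rangle=\langle\phi',(I+M)\phi\rangle=0 .
\]
It follows that $(I+M)\phi'=0$. The polynomial vector $\Gamma^Q\phi'$ thus vanishes on the open set $\Omega_Q$, so it is zero.

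\emph{Step 5: conclusion.}
The $r$-cubes of the full $m$-cube are linked by shared halves. If $\psi$ vanished on $\bV$, repeated use of (a) would give $\psi=0$. So there is a component $\bD$ of $G(\bV\setminus\bF)$ on which $\psi$ is not identically zero.

Let $\psi'$ equal $\psi$ on $\bD$ and zero elsewhere. Since $\psi$ vanishes on $\bF$, (b) gives $\Gamma^Q(\psi'|_Q)=0$ for every $Q\in\cQ$. If $\bD$ missed a half of some $Q\in\cQ$, then (a), applied along chains in $\cQ$, would give $\psi'=0$ on $\bV$. This contradicts the choice of $\bD$, so $\bD$ is transversal.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:valid}}\label{app:valid}
We need one lemma for moving between sets with the same data, and one for moving in the parameter space.

\begin{lemma}[Fixed data]\label{lem:fiber}
Let $\cA$ and $\tA$ be regular.
\begin{itemize}
\item[(i)] An interior point of $C_\cA$ lies in the cone of no other index set.
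\item[(ii)] If $y\in C_\cA\cap C_{\tA}$, then $\cA$ and $\tA$ are joined by a path of index sets whose cones contain $y$, in which at least one of any two consecutive sets is regular.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Such a point has a KKT triple with $\lambda_\cA>0$ and $\mu_{\bar\cA}>0$. By Lemma~\ref{lem:kkt}(ii), any KKT triple for it has $\mu'_\cA=0$ and $\lambda'_{\bar\cA}=0$. By regularity the triple is therefore unique, and it fits only the set $\cA$.

(ii) Let $U$ be an open ball around $y$ that meets only cones containing $y$. The data that have a KKT triple with two weakly active indices lie in finitely many subspaces of codimension at least two. A generic segment from $U\cap\operatorname{int}C_\cA$ to $U\cap\operatorname{int}C_{\tA}$ avoids these subspaces. By Lemma~\ref{lem:kkt}(iii), it is covered by the closed cones of regular sets. So $\cA$ and $\tA$ are linked by a chain of regular sets in which the cones of consecutive sets $\cB,\cB'$ share a point $y'$ of the segment.

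Consider the KKT triples of $\cB$ and $\cB'$ at $y'$. If $i\in\cB\setminus\cB'$, then $\mu_i=\lambda'_i=0$, and $\lambda_i\mu'_i=0$ by Lemma~\ref{lem:kkt}(ii). So $i$ is weakly active in one of the triples, and the same holds for $i\in\cB'\setminus\cB$. Each triple has at most one weakly active index, whence $|\cB\sd\cB'|\le2$. If equality holds, some $i\in\cB\sd\cB'$ is weakly active in the triple of $\cB$. Then $y'\in C_{\cB\sd i}$, and we insert $\cB\sd i$ between $\cB$ and $\cB'$. All cones used meet $U$, so they contain $y$.
\end{proof}

\begin{lemma}[Small overlap does not separate]\label{lem:top}
Let $X$ be a nonempty polyhedron, and let $W$ be the union of polyhedra $W_1,\dots,W_k\subseteq X$ that contain no line. Suppose that each point of each face $\Phi$ of $X$ lies in fewer than $\max\{1,\dim\Phi\}$ of them. Then $X\setminus W$ is nonempty and connected.
\end{lemma}
\begin{proof}
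We use cohomology with compact supports and coefficients in $\mathbb Z/2$ \cite[Ch.~III]{iversen}. Besides the long exact sequence of a closed subset and the Mayer--Vietoris sequence of two closed sets, we need two facts. First, a polyhedron without lines is compact or homeomorphic to a closed half-space, so its groups $H_c^i$ vanish for $i\ge1$. Second, for an open subset of $\R^j$, the dimension of $H^j_c$ is the number of components.

We begin by showing that a finite union of polyhedra without lines, in which no point is covered more than $c$ times, has $H^i_c=0$ for $i\ge c$. This is trivial if the union is empty, in particular if $c=0$. Otherwise, use induction on the number of polyhedra. Let $Y$ be one of them and $Y'$ the union of the others. Then $Y\cap Y'$ is a union of fewer polyhedra that covers no point more than $c-1$ times. So for $i\ge c$ the outer terms of the exact sequence
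\[
H_c^{i-1}(Y\cap Y')\to H_c^i(Y\cup Y')\to H_c^i(Y)\oplus H_c^i(Y')
\]
vanish, as required.

Next, let $\Phi$ be a face of dimension $j$, with relative interior $\Phi^\circ$ and relative boundary $\partial\Phi$. We show by induction on $j$ that
\begin{equation}\label{eq:vanish}
H_c^i(W\cap\Phi^\circ)=0\quad\text{for }i\ge j-1 .
\end{equation}
For $j\le1$ the set is empty. For $j\ge2$, add the proper faces of $\Phi$ one at a time in order of dimension. The induction hypothesis and the long exact sequence give $H_c^i(W\cap\partial\Phi)=0$ for $i\ge j-2$. The previous paragraph gives $H_c^i(W\cap\Phi)=0$ for $i\ge j-1$. Now \eqref{eq:vanish} follows from the exactness of
\[
H_c^{i-1}(W\cap\partial\Phi)\to H_c^i(W\cap\Phi^\circ)\to H_c^i(W\cap\Phi).
\]

Finally, take $\Phi=X$. By \eqref{eq:vanish} and the long exact sequence, $H_c^j(X^\circ\setminus W)\cong H_c^j(X^\circ)\cong\mathbb Z/2$. So $X^\circ\setminus W$ is nonempty and connected. It is dense in $X\setminus W$ because $W$ is closed.
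\end{proof}

We now prove the theorem. The region of a set outside $\bF$ may be covered by regions of sets in $\bF$, so we combine the lemmas with a perturbation.

By Lemma~\ref{lem:top}, some $\theta_0\in\Theta^*$ lies in no region of a set in $\bF$. By Lemma~\ref{lem:fiber}(ii), the regular sets that are optimal at $\theta_0$ are joined to each other by valid sequences that avoid $\bF$. It remains to join a given $\cA\in\Areg\setminus\bF$ to one of them.

Choose $\theta_1\in\Theta_\cA$ and $c\in\operatorname{int}C_\cA$. For $\epsilon\ge0$ and each index set $\cB$, let
\[
\Theta^\epsilon_\cB=\{\theta\in\Theta^*:y(\theta)+\epsilon c\in C_\cB\}.
\]
Since $K$ is a convex cone, the perturbed regions of the regular sets cover $\Theta^*$.

Let $\Phi$ be a face of $\Theta^*$ or the singleton $\{\theta_0\}$, and take any family of index sets. The values $\epsilon\ge0$ for which their perturbed regions have a common point in $\Phi$ form the projection of a polyhedron, which is closed. There are finitely many choices of $\Phi$ and the family. So we can fix $\epsilon>0$ such that every such intersection that is empty without the perturbation stays empty. This has three consequences.
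\begin{itemize}
\item If $\Theta_\cB^\epsilon\neq\emptyset$, then $\cB\in\bA$. In that case $\Theta^\epsilon_\cB$ and $\Theta_\cB$ have the same recession cone.
\item If $\theta_0\in\Theta^\epsilon_\cB$, then $\theta_0\in\Theta_\cB$.
\item The sets $\Theta^\epsilon_\cF$ with $\cF\in\bF$ satisfy the hypotheses of Lemma~\ref{lem:top} with $X=\Theta^*$.
\end{itemize}

Thus $U=\Theta^*\setminus\bigcup_{\cF\in\bF}\Theta^\epsilon_\cF$ is connected and contains $\theta_0$. Since $y(\theta_1)+\epsilon c\in\operatorname{int}C_\cA$, Lemma~\ref{lem:fiber}(i) shows that $\theta_1\in U\cap\Theta_\cA^\epsilon$.

The perturbed regions of the regular sets give a finite closed cover of $U$. So there is a chain of regular sets from $\cA$ to one whose perturbed region contains $\theta_0$, in which consecutive perturbed regions meet in $U$. At each meeting point $\theta$, apply Lemma~\ref{lem:fiber}(ii) to $y(\theta)+\epsilon c$. Every set obtained has a perturbed region that meets $U$, so it lies in $\bA\setminus\bF$. Concatenating the paths and removing loops gives the required valid sequence.
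\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:loss}}\label{app:loss}
\begin{lemma}[Enclosed families]\label{lem:iso}
Let $\bX$ and $\bF$ be disjoint families of index sets, with $|\bX|=s\ge1$ and $|\bF|=k$. If every member of $\bX$ has at least $r$ neighbors in $\bX\cup\bF$, then
\begin{equation}\label{eq:iso}
s(r-\log s)\le k\log(s+1).
\end{equation}
\end{lemma}
\begin{proof}
Let $\bY=\bX\cup\bF$. There are at least $rs$ ordered adjacent pairs in $\bX\times\bY$. To \emph{compress} a family along $i$, remove $i$ from each member for which the result is not already a member. Compressing both $\bX$ and $\bY$ preserves their sizes and the inclusion $\bX\subseteq\bY$.

It also does not decrease the number of pairs. To see this, group the index sets into couples $\{\cA,\cA\sd i\}$. The number of pairs within a couple is unchanged. Between two couples that differ in one other index, the number of pairs is at most the minimum of the number of members of $\bX$ in the first and of $\bY$ in the second. Equality holds after compression.

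By repeating this, we may assume that $\bX$ and $\bY$ are closed under taking subsets. The edge-isoperimetric inequality \cite{hart} says that $s$ vertices of a hypercube span at most $\frac12s\log s$ edges, so at most $s\log s$ pairs lie in $\bX\times\bX$. If a member of $\bY\setminus\bX$ has $j$ neighbors in $\bX$, each of them arises by removing one index. Removing any nonempty subset of these $j$ indices gives a member of $\bX$, so $2^j-1\le s$. Hence $rs\le s\log s+k\log(s+1)$.
\end{proof}

Let $\cQ$ be the collection of cubes given by Lemma~\ref{lem:cubical}. It suffices to find a transversal component that satisfies \eqref{eq:loss}, since the statement about degrees then follows from Lemma~\ref{lem:degree}.

\emph{The second bound.}
Let $\bD$ be the component from Lemma~\ref{lem:trans}, and let $Q\in\cQ$ contain a set outside $\bD\cup\bF$. A half of $Q$ that avoids $\bF$ would be connected and meet $\bD$, so it would lie in $\bD$. This is impossible, because every member of $Q$ is in that half or adjacent to it. Thus $\bF$ meets every half of $Q$.

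Choose one member of $\bF\cap Q$ and, for each free index, another that differs from it in that index. Then $Q$ is the smallest cube containing the chosen sets. There are thus at most $k^{r+1}$ such cubes, each with $2^r$ members.

\emph{The first bound.}
Let $rk<2^{r-1}$, which forces $r\ge3$. Call $\bX\subseteq\bV\setminus\bF$ \emph{enclosed} if each of its members has at least $r$ neighbors in $\bX\cup\bF$. Unions of enclosed families are enclosed.

No enclosed family has a size $s$ with $2^{r-2}\le s\le2^{r-1}$. Indeed, the left side of \eqref{eq:iso} is concave in $s$ and equals $2^{r-1}$ at both ends of this interval, while the right side is at most $rk$. Consequently, the union of two enclosed families with fewer than $2^{r-2}$ members again has fewer than $2^{r-2}$ members. So there is a largest such family $\bX^*$, possibly empty, which contains all the others.

For $Q\in\cQ$, every component of $G(Q\setminus\bF)$ is enclosed. It therefore lies in $\bX^*$ or has more than $2^{r-1}$ members, and at most one component is of the second kind. Moreover, each half of $Q$ contains a set outside $\bF\cup\bX^*$, because $k+|\bX^*|<2^{r-1}$. Following chains in $\cQ$, we find that $\bV\setminus(\bF\cup\bX^*)$ lies in one component $\bD$ of $G(\bV\setminus\bF)$, and that $\bD$ is transversal.

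Let $s=|\bX^*|$ and $t=\log(rk)$. If $s\ge1$, then \eqref{eq:iso} and $s<2^{r-2}$ give $s+1\le2s\le rk$. Using \eqref{eq:iso} again, we get $s(r-t)\le kt$, which also holds for $s=0$. Hence $|\bV\setminus\bD|\le k+s\le kr/(r-t)$.
\hfill$\blacksquare$

\end{document}
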